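# The Horizon of Finite Dependence in Dynamic Discrete Choice Models with Kronecker Product Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao and Kasahara (2024) compute weights for 2-period finite dependence using a Kronecker product in which one factor depends on the action. We study how many periods are needed when $n$ factors, of sizes $m_1,\dots,m_n$, depend on the action. For time-invariant, strictly positive transitions, we construct models that need exactly $N=\sum_i(m_i-1)$ periods, and we prove that an absolute constant times $N$ always suffices. The standard bound is $\prod_i m_i-1$. With $n$ binary variables the worst case is exactly $n$, but it is $2^n-1$ for an average of two Kronecker products. Deciding 2-period finite dependence from the factor matrices is coNP-hard.

## 1 Introduction

Estimating a dynamic discrete choice model requires the value of the future under each action. This value can be obtained by solving the model (Rust, 1987) or from conditional choice probabilities, or CCPs (Hotz and Miller, 1993). Under *finite dependence*, suitably weighted future actions undo the effect of the current action on the state within $\rho$ periods, so only $\rho$ periods of future CCPs are needed (Altuğ and Miller, 1998; Arcidiacono and Miller, 2011, 2019). We call the least such $\rho$ the *horizon*.

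Hao and Kasahara (2024) let the weights depend on the initial state, find them by linear algebra, and give a condition under which two periods suffice. To handle large state spaces, they write the transition matrix as the Kronecker product of an action-dependent block and an exogenous block, and show that only the first matters. But a single decision, such as whether to operate a plant, may affect many variables, and the action-dependent block is then exponentially large. For a block with $X$ states and positive transitions, the Cayley–Hamilton theorem bounds the horizon by $X-1$. Liu and Lin (2026) use the same bound for the order of their recurrence in CCPs. With twenty binary variables it exceeds a million periods, and we know of no better general bound under Kronecker structure.

In this paper, we determine the order of the worst-case horizon. Suppose that $n$ variables, taking $m_1,\dots,m_n$ values, evolve independently given the action, with time-invariant and strictly positive transitions. Let $N=\sum_i(m_i-1)$. We construct models whose horizon is exactly $N$, and prove that the horizon never exceeds $CN$ for an absolute constant $C$. For binary variables the two bounds coincide: twenty such variables can require twenty periods and never require more.

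Three further results limit what Kronecker structure can deliver. First, the horizon can be $N-n$ even though deleting any one variable reduces it to one. Second, deciding from the factors whether two periods suffice is coNP-hard. Third, one shock common to $n$ binary variables can raise the horizon to $2^n-1$.

For the upper bound, we view a continuation value as a polynomial in the marginal distributions of the variables. Conjugating the actions by the baseline transition and counting dimensions is familiar from nonlinear control (Jakubczyk and Sontag, 1990). That count misses finite symmetries, which can prolong dependence without changing any dimension. We control them with a variant of Jordan's theorem on finite linear groups. It builds on Frobenius's commutator argument (see Müller, 2026) and on the structure theory of Weisfeiler (2012) and Collins (2008). The way we factor out a shift-invariant subgroup is in the spirit of Glauberman (1971). Nosan et al. (2021) bound arbitrary chains of algebraic groups, but their bounds depend on a number field and are not linear in the dimension.

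Section 2 presents the model. Section 3 states the upper bounds and Section 4 the lower bounds. Section 5 considers common shocks and identical units. Proofs are in the appendix.

## 2 Dynamic discrete choice model

### 2.1 Baseline model

At each date an agent observes a state $x$, chooses $d\in\{0,\dots,D\}$, and receives $u_t(x,d)+\epsilon_t(d)$. The discount factor is $\beta\in(0,1)$. The payoffs $u_t$ are bounded and may vary over time. We maintain the following assumption throughout.

**Assumption 1 (Baseline).** The state takes $X<\infty$ values. Its transition matrix $\mathbf F_d$ under action $d$ does not vary over time. The shocks $\epsilon_t$ are i.i.d. over time, independent of the transitions, and have a positive density and finite mean.

With $V_t$ the integrated value function, the choice-specific values are $v_t(\cdot,d)=u_t(\cdot,d)+\beta\mathbf F_dV_{t+1}$. Their differences across actions are in one-to-one correspondence with the CCPs (Hotz and Miller, 1993). Write
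$$\tilde{\mathbf F}_d=\mathbf F_d-\mathbf F_0,\qquad \bar{\mathbf F}=\frac1{D+1}\sum_d\mathbf F_d .$$

**Assumption 2 (Accessibility).** For some integer $s\ge0$, all entries of $\mathbf F_d\bar{\mathbf F}^s$ are positive for every $d$.

Strictly positive transitions have $s=0$. The stationary Monte Carlo design of Hao and Kasahara (2024), whose state includes the lagged action, has $s=1$.

### 2.2 Finite dependence property

A *weight* is a real array $w(y,d)$ with $\sum_dw(y,d)=1$ for each state $y$. It defines the matrix $\mathbf F(w)=\sum_d\operatorname{diag}(w(\cdot,d))\mathbf F_d$. Let $\mathbf e_x$ be the $x$-th unit vector.

**Definition 1 (Hao and Kasahara, 2024).** The model has *$\rho$-period finite dependence* if for every $x$ there are weights $w^{x,d}_1,\dots,w^{x,d}_\rho$ such that
$$\mathbf e_x^\top\mathbf F_d\,\mathbf F(w_1^{x,d})\cdots\mathbf F(w_\rho^{x,d})$$
is the same for all $d$. The horizon $\rho^*$ is the least such $\rho$.

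The property persists as $\rho$ increases, since one can append common weights. To compute $\rho^*$, consider the continuation values that do not affect choices in the preceding $k$ periods:
$$\mathcal N_k=\{V\in\mathbb R^X:\ \tilde{\mathbf F}_d\mathbf F_0^{\,j}V=0\text{ for all }d\text{ and }0\le j<k\}.$$
Because $\mathcal N_{k+1}=\{V\in\mathcal N_1:\mathbf F_0V\in\mathcal N_k\}$, this decreasing sequence is constant once two consecutive terms agree. Define the *index*
$$r=\min\{k\ge0:\mathcal N_k=\mathcal N_{k+1}\}.$$
Every $\mathcal N_k$ contains the constant vector $\mathbf 1$, so $r\le X-1$.

**Proposition 1.** *We have $\rho^*\ge r$. Under Assumption 2, $\rho^*\le r+s$. In particular, $\rho^*=r$ when transitions are strictly positive.*

This is the usual duality for linear control systems (Kailath, 1980), with a check that the controls can be realized as weights. The inequality $\rho^*\ge r$ is not an artifact of using weights.

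**Proposition 2.** *Let $\rho<r$, and suppose the decision problem lasts at least until $t+\rho+1$. Payoffs at that date alone can be changed so that all CCPs after $t$ stay the same while the CCPs at $t$ change.*

Hence no formula of any kind recovers the value differences at $t$ from the transitions, the future CCPs, and the payoffs through $t+\rho$.

## 3 Upper bounds on the horizon

### 3.1 Kronecker product transitions

**Assumption 3 (Kronecker structure).** There are stochastic matrices $\mathbf F_{i,d}$ of size $m_i\ge2$, and a stochastic matrix $\mathbf F_z$ of any size, such that
$$\mathbf F_d=\mathbf F_{1,d}\otimes\cdots\otimes\mathbf F_{n,d}\otimes\mathbf F_z\qquad\text{for all }d.$$

The factors may be singular, so renewal actions and lagged actions are allowed. Recall that $N=\sum_i(m_i-1)$.

**Theorem 1.** *Let Assumption 3 hold.*

*(a) There is an absolute constant $C$ such that $r\le CN$.*

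*(b) If every $\mathbf F_{i,0}$ is invertible and every $\mathbf F_{i,0}^{-1}\mathbf F_{i,d}$ has only positive real eigenvalues, then $r\le N$.*

*(c) If every $m_i=2$, then $r\le n$.*

*If Assumption 2 also holds, the same bounds apply to $\rho^*-s$.*

The bounds do not depend on the number of actions or on the exogenous block. When the $m_i$ are bounded, they are logarithmic in the number of states. With two actions, the least admissible order in Liu and Lin (2026) is $\max\{r,1\}$. The theorem therefore also bounds the degree of their equations for the discount factor.

Parts (b) and (c) have short proofs. Part (a) uses the classification of finite simple groups. We do not compute $C$, and we leave open whether $C=1$ works in general. The theorem bounds the number of periods, not the size of the weights.

### 3.2 Continuation values as polynomials

Omit the exogenous block and let $M=\sum_im_i$. For a row vector $\xi=(\xi_1,\dots,\xi_n)$, with $\xi_i\in\mathbb C^{m_i}$, put
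$$f_V(\xi)=(\xi_1\otimes\cdots\otimes\xi_n)V,\qquad T_d=\operatorname{diag}(\mathbf F_{1,d},\dots,\mathbf F_{n,d}).$$
When the $\xi_i$ are probability vectors, $f_V$ is the expectation of $V$ under independent marginals. Let a matrix $T$ act on polynomials by $(Tf)(\xi)=f(\xi T)$. The map $V\mapsto f_V$ is injective, and
$$f_{\mathbf F_dV}=T_df_V.\tag{1}$$
The problem thus concerns polynomials of degree $n$ in only $M$ variables. The next result shows that the degree does not matter.

**Proposition 3.** *Let $T_0,\dots,T_D$ be arbitrary complex $M\times M$ matrices, and let*
$$\mathcal R_k=\{f\in\mathbb C[\xi]:\ T_dT_0^{\,j}f=T_0^{\,j+1}f\text{ for all }d\text{ and }0\le j<k\}.$$
*There is an absolute constant $C'$ such that $\mathcal R_k=\mathcal R_{k+1}$ for all $k\ge C'M$.*

## 4 Lower bounds on the horizon

All models in this section have two actions, strictly positive transitions, and no exogenous block.

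### 4.1 Attaining the bound

**Example 1 (Linear probability transitions).** Variable $i$ takes values in $\{0,\dots,m_i-1\}$. Choose $N$ distinct numbers $\gamma_{ia}\in(0,1/2)$, for $1\le a<m_i$. The variables move independently given $d$, with
$$\Pr(x_i'=a\mid x_i,d)=\frac{1+d}{4m_i}+\gamma_{ia}\mathbb 1\{x_i=a\},\qquad a\ge1.$$
The remaining probability, which is positive, goes to the value $0$.

**Theorem 2.** *For all $n\ge1$ and $m_1,\dots,m_n\ge2$, Example 1 has $\rho^*=N$.*

Parts (b) and (c) of Theorem 1 are therefore exact, and part (a) is sharp up to its constant. With binary variables, each variable alone has 1-period finite dependence, but any three together fail 2-period finite dependence. Stochastic, action-dependent transitions on a finite grid thus do not by themselves imply the algebraic condition in Proposition 3 of Hao and Kasahara (2024).

The example is not generic, since $r=1$ whenever $\tilde{\mathbf F}_1$ has rank $X-1$. The restriction behind it is an ordinary one, however: the action shifts the transition probabilities additively.

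### 4.2 Checking finite dependence from the factors

One might hope to detect a long horizon by examining a few variables at a time. This is not possible.

**Theorem 3.** *(a) For all $n\ge2$ and $m_1,\dots,m_n\ge3$, some model satisfying Assumption 3 has $\rho^*=N-n$, while every nonempty proper subset of its variables forms a model with $\rho^*=1$.*

*(b) Fix $\rho\ge1$. Given positive rational $3\times3$ stochastic matrices $\mathbf F_{i,d}$, for $1\le i\le n$ and $d\in\{0,1\}$, it is coNP-hard to decide whether the model $\mathbf F_d=\bigotimes_i\mathbf F_{i,d}$ has $\rho$-period finite dependence.*

With one action-dependent factor, the computation in Section 3.4 of Hao and Kasahara (2024) is polynomial in the size of that factor. Unless P = NP, no test for 2-period finite dependence with many such factors is polynomial in their total description length.

## 5 Extension to common shocks and identical units

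Independence across variables is essential in Theorem 1.

**Example 2 (A common shock).** Let $x\in\{-1,1\}^n$ and $d\in\{0,1\}$, and let $\gamma_i$ be the reciprocal of the $i$-th prime. A fair coin is tossed in each period. On heads, each $x_i$ independently keeps its value with probability $(1+\gamma_i)/2$. On tails, each $x_i$ is independently redrawn and equals $1$ with probability $(2+d)/4$.

**Proposition 4.** *In Example 2, each $\mathbf F_d$ is an average of two strictly positive Kronecker products, and $\rho^*=2^n-1=X-1$.*

In the other direction, identical variables count only once if their labels are not recorded.

**Proposition 5.** *Suppose $L$ units move independently among $m$ conditions according to a common action-dependent matrix, and the state is the number of units in each condition. Then $r\le C'm$ for every $L$.*

## Appendix A. Proofs

### A.1 The index and the horizon

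**Proof of Proposition 1.** If $V\in\mathcal N_\rho$, then $\mathbf F(w_1)\cdots\mathbf F(w_\rho)V=\mathbf F_0^\rho V$ for all weights. Under $\rho$-period finite dependence, $\mathbf F_d\mathbf F_0^\rho V$ is therefore independent of $d$. So $V\in\mathcal N_{\rho+1}$, and $r\le\rho$.

Now impose Assumption 2 and fix $x$. Uniform weights for the first $s$ periods give the positive row vectors $\nu_0^d=\mathbf e_x^\top\mathbf F_d\bar{\mathbf F}^s$. The vector $(\nu_0^d-\nu_0^0)\mathbf F_0^r$ annihilates $\mathcal N_r=\bigcap_k\mathcal N_k$. It thus lies in the span of the rows defining $\mathcal N_r$, so there are row vectors $a^d_{\tau,d'}$ with
$$(\nu_0^d-\nu_0^0)\mathbf F_0^r+\sum_{\tau=1}^r\sum_{d'\ge1}a^d_{\tau,d'}\tilde{\mathbf F}_{d'}\mathbf F_0^{r-\tau}=0.$$
For arbitrary row vectors $z_{\tau,d'}$, define
$$\nu_\tau^d=\nu_{\tau-1}^d\mathbf F_0+\sum_{d'\ge1}(a^d_{\tau,d'}+z_{\tau,d'})\tilde{\mathbf F}_{d'}.$$
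Then $\nu_r^d$ is independent of $d$.

Each entry of $\nu_\tau^d$ is affine in $z$ and is not identically zero. Indeed, for a fixed $d$ we can choose $z$ recursively so that $a^d_{\tau,d'}+z_{\tau,d'}=\nu^d_{\tau-1}/(D+1)$. This gives $\nu_\tau^d=\mathbf e_x^\top\mathbf F_d\bar{\mathbf F}^{s+\tau}$, which is positive. Hence some $z$ makes all entries of all $\nu_\tau^d$ nonzero. For this $z$, the recursion is realized by the weights
$$w^{x,d}_{s+\tau}(y,d')=\frac{(a^d_{\tau,d'}+z_{\tau,d'})(y)}{\nu^d_{\tau-1}(y)},\qquad d'\ge1,$$
with the remaining weight on action $0$. ∎

**Proof of Proposition 2.** Take $h\in\mathcal N_\rho\setminus\mathcal N_{\rho+1}$, and add $h(x)$ to the payoff of every action at date $t+\rho+1$. By backward induction, for $0\le j\le\rho$, all choice-specific values at date $t+\rho+1-j$ change by the same vector $\beta^j\mathbf F_0^{\,j}h$. The CCPs after $t$ are therefore unchanged. The value differences at $t$ change by $\beta^{\rho+1}\tilde{\mathbf F}_d\mathbf F_0^\rho h$, which is nonzero for some $d$. ∎

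### A.2 Two lemmas on linear groups

For a finite group $\Gamma$, let $\lambda(\Gamma)$ be the largest number of strict inclusions in a chain of subgroups. A superscript $\circ$ denotes the identity component. All implied constants are absolute. We use the following published facts.

**(F1)** The function $\lambda$ is monotone under inclusion, and $\lambda(\Gamma)=\lambda(A)+\lambda(\Gamma/A)$ for normal $A$. The group $\Gamma$ can be generated by $\lambda(\Gamma)\le\log_2|\Gamma|$ elements. Also $\lambda(\mathrm{Sym}_l)\le3l/2$ (Cameron, Solomon and Turull, 1989).

**(F2)** If a nonabelian finite simple group $S$ has a nontrivial complex projective representation of degree $e$, then $\lambda(\operatorname{Aut}S)=O(e)$. This follows from the classification. For $S=\mathrm{Alt}_l$ with $l\ge9$, one has $e\ge l-2$ and $\operatorname{Aut}S=\mathrm{Sym}_l$. For $S$ of Lie type and rank $l$ over $\mathbb F_q$, one has $l\log q=O(\log e)$ and $\log|\operatorname{Aut}S|=O(l^2\log q)$. Only finitely many other groups remain (Landazuri and Seitz, 1974; Kleidman and Liebeck, 1990, Chapter 5).

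**(F3)** In a finite group, let $J$ be the largest nilpotent normal subgroup and $E$ the product of the subnormal quasisimple subgroups. Then $E$ is their central product, and $JE$ contains its own centralizer (Aschbacher, 2000, Section 31).

**(F4)** A Zariski closed group $G\le GL_M(\mathbb C)$ has a finite subgroup $\Phi$ with $G=\Phi G^\circ$ (Borel and Serre, 1964, Lemme 5.11). It also has a compact subgroup $K$ into which every compact subgroup can be conjugated by an element of $G^\circ$ (Hochschild, 1965, Theorem XV.3.1).

**Lemma 1.** *Every finite $\Phi\le GL_M(\mathbb C)$ has an abelian normal subgroup $A$ with $\lambda(\Phi/A)=O(M)$.*

**Proof.** First let $P\le GL_m(\mathbb C)$ be finite, irreducible and primitive, and let $Z$ be its subgroup of scalars. By Clifford's theorem, the restriction to any normal subgroup is a multiple of one irreducible representation. In particular, abelian normal subgroups are scalar. With $J,E$ as in (F3), the centralizer of $JE$ is abelian and normal, so it equals $Z$. Writing $C_P$ for centralizers in $P$, we get
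$$\lambda(P/Z)\le\lambda(P/C_P(J))+\lambda(P/C_P(E)).\tag{2}$$

The nilpotency class of $J$ is at most two. Otherwise the second-to-last nontrivial term of its lower central series would be abelian, normal in $P$, and not scalar. Thus each $g\in J\setminus Z$ is conjugate to $\zeta g$ for some scalar $\zeta\ne1$, and has trace zero. Representatives of $J/Z$ are then orthogonal in the trace inner product, so $|J/Z|\le m^2$.

It follows that $J$ is generated by $Z$ and at most $2\log_2m$ further elements. Each has at most $m^3$ conjugates in $P$, because a coset of $Z$ contains at most $m$ matrices with a given determinant. The first term in (2) is therefore at most $6(\log_2m)^2$.

Next, $E/Z(E)=S_1\times\cdots\times S_t$ with each $S_l$ nonabelian simple. Since $E$ is perfect, $P/C_P(E)$ embeds in the automorphism group of this product. An irreducible constituent for $E$ is faithful and is a tensor product of projective representations of the $S_l$, of degrees $e_l\ge2$. Hence $\sum_le_l\le\prod_le_l\le m$. By (F1) and (F2), the second term in (2) is at most $3t/2+\sum_lO(e_l)$. So $\lambda(P/Z)=O(m)$.

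For general $\Phi$, write $\mathbb C^M=W_1\oplus\cdots\oplus W_l$, with nonzero summands permuted by $\Phi$ and $l$ maximal. The stabilizer of $W_j$ induces an irreducible primitive group $P_j$ on $W_j$, since otherwise the decomposition could be refined along the orbit of $W_j$. Let $A$ consist of the elements acting as a scalar on every $W_j$. It is abelian and normal, and
$$\lambda(\Phi/A)\le\lambda(\mathrm{Sym}_l)+\sum_j\lambda(P_j/Z(P_j))=O(M).\qquad∎$$

We need an abelian subgroup that behaves consistently along a chain of groups. Call a matrix *small* if it is diagonalizable and all its eigenvalues have the form $e^{i\theta}$ with $\theta\in[-1/10,1/10]$. For Zariski closed $G\le GL_M(\mathbb C)$, let $G^+$ be the subgroup generated by $G^\circ$ and the small elements of $G$. The operation $G\mapsto G^+$ preserves inclusion and commutes with conjugation. In particular, $G^+$ is normal in $G$.

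**Lemma 2.** *There is an absolute integer $c\ge1$ such that $G^+/G^\circ$ is abelian, is generated by at most $cM$ elements, and $\lambda(G/G^+)\le cM$.*

**Proof.** Take $\Phi$ from (F4) and $A$ from Lemma 1, and diagonalize $A$. Divide the unit circle into 64 equal arcs. If corresponding diagonal entries of two elements of $A$ lie in the same arcs, their ratio is small. Hence $[A:A\cap G^+]\le64^M$, and
$$\lambda(G/G^+)\le\lambda(\Phi/A)+6M.$$
Every subgroup of $A$ can be generated by $M$ elements. So every subgroup of $\Phi$ can be generated by $M+\lambda(\Phi/A)$ elements. This applies to $\Phi\cap G^+$, which maps onto $G^+/G^\circ$.

It remains to prove that small elements commute modulo $G^\circ$. A small element lies in a compact subgroup, so by (F4) it is congruent modulo $G^\circ$ to a small $g\in K$. Choose a basis making $K$ unitary, use the operator norm, and let $\mathfrak k$ be the Lie algebra of $K$.

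Write $g=e^Y$ with $Y$ skew-Hermitian and $\|Y\|\le1/10$. Since $\operatorname{ad}Y=\log\operatorname{Ad}g$, given by the convergent power series, we have $[Y,\mathfrak k]\subseteq\mathfrak k$. Exponentiating gives $hYh^{-1}-Y\in\mathfrak k$ for all $h\in K^\circ$. Let $Y'$ be the Haar average of $hYh^{-1}$ over $K^\circ$. Then $\|Y'\|\le1/10$, $Y-Y'\in\mathfrak k$, and $Y'$ commutes with $K^\circ$. Therefore $g=e^{Y-Y'}e^{Y'}$. We may thus replace $g$ by $e^{Y'}$, a small element of the centralizer $K'$ of $K^\circ$ in $K$.

Let $g,h\in K'$ be small. Put $h_0=h$ and $h_{j+1}=gh_jg^{-1}h_j^{-1}$. Then
$$\|h_{j+1}-I\|\le2\|g-I\|\,\|h_j-I\|\le\tfrac15\|h_j-I\|.$$
The subgroup $K'\cap K^\circ$ is central and of finite index in $K'$, so $K'$ has only finitely many commutators. Hence $h_j=I$ eventually.

If $h_{j+2}=I$, then $g$ commutes with $h_jgh_j^{-1}$. For each spectral projection $\Pi$ of $g$, the orthogonal projections $\Pi$ and $h_j\Pi h_j^{-1}$ then commute and differ by at most $1/5$ in norm. They must be equal, so $h_{j+1}=I$. Descending in $j$ gives $h_1=I$, that is, $gh=hg$. ∎

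### A.3 The upper bounds

**Proof of Proposition 3.** As with $\mathcal N_k$, the sequence $\mathcal R_k$ is constant once two consecutive terms agree. In Steps 1–3 we assume that all $T_d$ are invertible.

*Step 1: counting dimensions.* Put $g_d=T_0^{-1}T_d$ and $\alpha(g)=T_0^{-1}gT_0$. Let $H_k$ be the group generated by all $\alpha^j(g_d)$ with $0\le j<k$, and let $G_k$ be its Zariski closure. Then $\mathcal R_k$ is the ring of polynomials fixed by $H_k$. Moreover,
$$G_k=H_kG_k^\circ,\qquad G_k\cup\alpha(G_k)\subseteq G_{k+1}.$$

Let $\mathcal S_k\supseteq\mathcal R_k$ be the ring of polynomials with finite $H_k$-orbit. Equivalently, these are the polynomials fixed by $G_k^\circ$. A polynomial that is algebraic over $\mathcal S_k$ has a finite $G_k^\circ$-orbit, so by connectedness it lies in $\mathcal S_k$. Each strict inclusion $\mathcal S_{k+1}\subsetneq\mathcal S_k$ therefore lowers the transcendence degree, and there are at most $M$ of them.

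Set $b=cM$, with $c$ from Lemma 2, and fix $k$ such that
$$2b+1\le k\le2b+1+M,\qquad\mathcal S_k=\mathcal S_{k+1}=:\mathcal S.$$
We show that $\mathcal R_k=\mathcal R_{k+1}$.

*Step 2: passing to finite groups.* The inclusion $\alpha(H_k)\subseteq H_{k+1}$ gives $T_0\mathcal S_{k+1}\subseteq\mathcal S_k$. Since $T_0$ is injective and preserves degrees, $T_0\mathcal S=\mathcal S$. The group $G_{k+1}$ also preserves $\mathcal S$, and $G_{k+1}^\circ$ acts trivially on it.

Let $\Gamma$ be generated by the restrictions to $\mathcal S$ of all $\alpha^j(g_d)$, $j\in\mathbb Z$. Then $\alpha$ induces an automorphism of $\Gamma$. For $j\le k+1$, the groups $H_j$ and $G_j$ have the same finite image $\Gamma_j$ in $\Gamma$.

Suppose $\mathcal R_k\ne\mathcal R_{k+1}$. Both rings lie in $\mathcal S$, so $\Gamma_k\ne\Gamma_{k+1}$. Let $Q$ be the largest subgroup of $\Gamma_k$ that is normal in $\Gamma$ and satisfies $\alpha(Q)=Q$. It exists because a product of such subgroups is another. Replace $\Gamma$ by $\Gamma/Q$ and each $\Gamma_j$ by its image. We still have $\Gamma_k\ne\Gamma_{k+1}$, and two properties follow.

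(i) The chain $\Gamma_1\subset\cdots\subset\Gamma_{k+1}$ is strict. Indeed, $\Gamma_j=\Gamma_{j+1}$ would make $\Gamma_j$ invariant under $\alpha$, and all later terms would equal it.

(ii) A subgroup $B\le\Gamma_k$ that is normalized by $\Gamma_1$ and satisfies $\alpha(B)=B$ is trivial. Indeed, it is normalized by every $\alpha^j(\Gamma_1)$, so it is normal in $\Gamma$, and $Q$ was maximal.

*Step 3: bounding the finite chain.* Let $A_j$ be the image of $G_j^+$ in $\Gamma_j$. By Lemma 2, $A_j$ is an abelian normal subgroup with at most $b$ generators, and $\lambda(\Gamma_j/A_j)\le b$. Also $A_j\cup\alpha(A_j)\subseteq A_{j+1}$ for $j\le k$.

By (i), $\lambda(\Gamma_{b+2})\ge b+1$, so $A_{b+2}$ is nontrivial. Choose a prime $q$ dividing its order and put
$$B_j=\{a\in A_j:a^q=1\}.$$
This is a vector space over $\mathbb F_q$ of dimension at most $b$. For $b+2\le j\le k$, it is nontrivial and normal in $\Gamma_j$, and $B_j\cup\alpha(B_j)\subseteq B_{j+1}$. Equality $B_j=B_{j+1}$ would give $\alpha(B_j)=B_j$, contrary to (ii). The dimension thus increases at every step, and $\dim B_{k+1}\ge k-b\ge b+1$. This is a contradiction.

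For invertible matrices, the sequence $\mathcal R_k$ is therefore constant from $(2c+2)M$ onward.

*Step 4: singular matrices.* Identify $v\in\mathbb C^M$ with the linear form $\xi\mapsto\xi v$. For a polynomial $f$, let $W(f)$ be the smallest subspace of linear forms in which $f$ can be written as a polynomial. Then $W(Tf)\subseteq TW(f)$, with equality if $T$ is injective on $W(f)$.

Let $k=(2c+3)M$ and $f\in\mathcal R_k$. Put $f_j=T_0^{\,j}f$ and $W_j=W(f_j)$. For $j\ge M$, the space $W_j$ lies in the image of $T_0^M$, on which $T_0$ is bijective. Hence $W_{j+1}=T_0W_j$ and $\dim W_{j+1}=\dim W_j$. By Cayley–Hamilton, $U=W_M+\cdots+W_{2M-1}$ is invariant under $T_0$, so $T_0U=U$.

For $M\le j<2M$ we have $T_df_j=f_{j+1}$, so $W_{j+1}\subseteq T_dW_j$. Comparing dimensions gives equality. Therefore $T_dU=T_0U=U$, and every $T_d$ is invertible on $U$.

Now $f_M$ is a polynomial in the forms of $U$ and belongs to $\mathcal R_{(2c+2)M}$. Steps 1–3, applied on $U$, show that it belongs to every $\mathcal R_j$; this is immediate if $U=0$. Then so does $f$. The proposition holds with $C'=2c+3$. ∎

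**Proof of Theorem 1.** We first remove the exogenous block, as Hao and Kasahara (2024) do. The inequality $r\le k$ says that each $\tilde{\mathbf F}_d\mathbf F_0^k$ is a sum of terms $W\tilde{\mathbf F}_{d'}\mathbf F_0^{\,j}$ with $j<k$, for suitable matrices $W$. Such an identity survives the addition of $\mathbf F_z$ on replacing $W$ by $W\otimes\mathbf F_z^{k-j}$. We may therefore omit $\mathbf F_z$. By (1), $V\in\mathcal N_k$ if and only if $f_V\in\mathcal R_k$.

(a) Apply Proposition 3 and $M\le2N$.

(b) All $T_d$ are invertible, and we use the notation of Step 1. Each generator $g=\alpha^j(g_d)$ has positive eigenvalues, and so does its action on polynomials of bounded degree. If $g^lf=f$ for some $l\ge1$, invertibility of $I+g+\cdots+g^{l-1}$ on that space gives $gf=f$. Thus $\mathcal S_k=\mathcal R_k$ for all $k$.

These rings all contain the $n$ algebraically independent forms $\xi_i\mathbf 1$. Their transcendence degree can therefore fall at most $M-n=N$ times, and $r\le N$.

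(c) We use induction on $n$, the case $n=0$ being trivial. Let $V\in\mathcal N_n$. Write $\xi_i=(1-\eta_i,\eta_i)$, so that $f=f_V$ has degree at most one in each $\eta_i$. Action $d$ maps $\eta$ to $\tau_d(\eta)=\Lambda_d\eta+b_d$, with $\Lambda_d$ diagonal.

Suppose the $i$-th diagonal entry of some $\Lambda_d$ is zero. Then $\mathbf F_0V=\mathbf F_dV$ does not depend on $x_i$, and it belongs to $\mathcal N_{n-1}$. Induction, applied to the other variables, puts it in $\mathcal N_n$. Hence $V\in\mathcal N_{n+1}$.

Otherwise every $\tau_d$ is invertible. Membership in $\mathcal N_k$ means that $f$ is invariant under $\sigma_{d,j}=\tau_0^{\,j}\tau_d\tau_0^{-j-1}$ for all $d$ and $j<k$. Diagonal matrices commute, so $\sigma_{d,1}\sigma_{d,0}^{-1}$ is translation by some vector $a_d$, and $\sigma_{d,j+1}\sigma_{d,j}^{-1}$ is translation by $\Lambda_0^{\,j}a_d$. A polynomial invariant under a translation is invariant under all its real multiples. Thus, for $k\ge1$, $V\in\mathcal N_k$ if and only if $V\in\mathcal N_1$ and $f$ is invariant under translations in
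$$L_{k-1}=\operatorname{span}\{\Lambda_0^{\,j}a_d:\ 0\le j<k-1,\ 1\le d\le D\}.$$

If $L_{n-1}=L_n$, we are done. If not, the chain $L_0\subset\cdots\subset L_n$ is strict, so $\dim L_{n-1}=n-1$. Then $f$ is a polynomial in a single linear form. Since it has degree at most one in each coordinate, it is affine. Affine functions modulo constants form an $n$-dimensional space invariant under $\mathbf F_0$. Cayley–Hamilton gives
$$\mathbf F_0^nV\in\operatorname{span}\{\mathbf 1,V,\dots,\mathbf F_0^{n-1}V\}\subseteq\mathcal N_1,$$
so $V\in\mathcal N_{n+1}$. ∎

### A.4 The lower bounds and extensions

**Lemma 3.** *Let $D=1$. Suppose vectors $h_1,\dots,h_L$ satisfy $\mathbf F_0h_l-\gamma_lh_l\in\mathbb R\mathbf 1$ and $\tilde{\mathbf F}_1h_l=a_l\mathbf 1$, where the $\gamma_l$ are distinct and the $a_l$ are nonzero. Then $r\ge L$.*

**Proof.** We have $\tilde{\mathbf F}_1\mathbf F_0^{\,j}h_l=a_l\gamma_l^{\,j}\mathbf 1$. The Vandermonde matrix is invertible, so some linear combination $V$ of the $h_l$ has $\tilde{\mathbf F}_1\mathbf F_0^{\,j}V=0$ for $j<L-1$ and $\tilde{\mathbf F}_1\mathbf F_0^{L-1}V=\mathbf 1$. Thus $\mathcal N_{L-1}\ne\mathcal N_L$. ∎

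**Proof of Theorem 2.** The $N$ indicators $h_{ia}=\mathbb 1\{x_i=a\}$, $a\ge1$, satisfy
$$\mathbf F_dh_{ia}=\gamma_{ia}h_{ia}+\frac{1+d}{4m_i}\mathbf 1.$$
Lemma 3 gives $r\ge N$. In the basis $\mathbf 1,h_{i1},\dots,h_{i,m_i-1}$, the matrices $\mathbf F_{i,0}$ and $\mathbf F_{i,1}$ are upper triangular with the same nonzero diagonal. All eigenvalues of $\mathbf F_{i,0}^{-1}\mathbf F_{i,1}$ therefore equal one, and Theorem 1(b) gives $r\le N$. Proposition 1 gives $\rho^*=r$. ∎

**Proof of Theorem 3.** Let $\mathbf B_{i,d}$ be the factors of Example 1 with sizes $m_i-1$. Let $P_i$ be the $m_i\times m_i$ matrix with columns $\mathbf 1,\mathbf e_1-\mathbf e_{m_i},\dots,\mathbf e_{m_i-1}-\mathbf e_{m_i}$. For positive numbers $\mu_i$ and $\varepsilon$, set
$$\mathbf F_{i,d}=P_i\begin{pmatrix}1&0\\0&\varepsilon\mu_i^{\,d}\,\mathbf B_{i,d}\end{pmatrix}P_i^{-1},\qquad d\in\{0,1\}.$$
The rows sum to one, and at $\varepsilon=0$ every entry equals $1/m_i$. So these are positive stochastic matrices for small $\varepsilon$.

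For $S\subseteq\{1,\dots,n\}$, write $\mu_S=\prod_{i\in S}\mu_i$ and $\mathbf B_{S,d}=\bigotimes_{i\in S}\mathbf B_{i,d}$. One change of basis, common to both actions, turns $\mathbf F_d$ into
$$\bigoplus_S\varepsilon^{|S|}\mu_S^{\,d}\,\mathbf B_{S,d}.$$
The index is defined for any pair of square matrices. It is unchanged by a common change of basis or a common nonzero scalar factor, and the index of a direct sum is the largest index of a summand.

The empty set contributes index zero. For nonempty $S$, all eigenvalues of $\mathbf B_{S,0}^{-1}\mathbf B_{S,1}$ equal one. If $\mu_S\ne1$, then $\mu_S\mathbf B_{S,1}-\mathbf B_{S,0}$ is invertible and the summand has index one. If $\mu_S=1$, Theorem 2 gives index $\sum_{i\in S}(m_i-2)$. Consequently
$$\rho^*=\max\Big\{1,\ \max_{S:\,\mu_S=1}\ \sum_{i\in S}(m_i-2)\Big\}.\tag{3}$$

(a) Take $\mu_1=\dots=\mu_{n-1}=2$ and $\mu_n=2^{1-n}$. The only nonempty set with $\mu_S=1$ is the full set. Apply (3) to the full model and to each submodel.

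(b) We reduce from exact cover by 3-sets, which is NP-complete (Garey and Johnson, 1979). An instance consists of $n-1$ triples in a set of $3q$ elements, and asks whether some of them partition the set. By adding disjoint triples of new elements, we may assume $q\ge\rho$.

Label the elements by the first $3q$ primes. For $i<n$, let $\mu_i$ be the product of the labels in triple $i$. Let $1/\mu_n$ be the product of all the labels. A nonempty $S$ has $\mu_S=1$ exactly when it consists of $n$ and an exact cover.

Take $m_i=3$ and $\gamma_{i1}=i/(2n+2)$. Let $\varepsilon$ be a sufficiently small absolute rational constant divided by $\max_i\mu_i$. All entries can be computed in polynomial time. By (3), $\rho^*=q+1>\rho$ if an exact cover exists, and $\rho^*=1$ otherwise. ∎

**Proof of Proposition 4.** Each outcome of the coin gives a strictly positive Kronecker product. For nonempty $S$, put $h_S(x)=\prod_{i\in S}x_i$ and $\gamma_S=\prod_{i\in S}\gamma_i$. Then
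$$\mathbf F_0h_S=\tfrac12\gamma_Sh_S,\qquad\tilde{\mathbf F}_1h_S=2^{-|S|-1}\mathbf 1.$$
The $2^n-1$ numbers $\gamma_S$ are distinct by unique factorization. Lemma 3, the bound $r\le X-1$, and Proposition 1 give $\rho^*=2^n-1$. ∎

**Proof of Proposition 5.** Let $T_d$ be the transition matrix of one unit. For a function $V$ of the counts $(l_1,\dots,l_m)$, define
$$f_V(\xi)=\sum_{l_1+\cdots+l_m=L}\binom{L}{l_1,\dots,l_m}V(l_1,\dots,l_m)\,\xi_1^{l_1}\cdots\xi_m^{l_m}.$$
The map $V\mapsto f_V$ is injective. Units that are i.i.d. with law $\xi$ become i.i.d. with law $\xi T_d$ after action $d$. So (1) holds at probability vectors, and by homogeneity it holds as a polynomial identity. Apply Proposition 3 with $M=m$. ∎

## References

Altuğ, S., and R. A. Miller (1998): "The Effect of Work Experience on Female Wages and Labour Supply," *Review of Economic Studies*, 65, 45–85.

Arcidiacono, P., and R. A. Miller (2011): "Conditional Choice Probability Estimation of Dynamic Discrete Choice Models with Unobserved Heterogeneity," *Econometrica*, 79, 1823–1867.

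Arcidiacono, P., and R. A. Miller (2019): "Nonstationary Dynamic Models with Finite Dependence," *Quantitative Economics*, 10, 853–890.

Aschbacher, M. (2000): *Finite Group Theory*, 2nd ed., Cambridge University Press.

Borel, A., and J.-P. Serre (1964): "Théorèmes de finitude en cohomologie galoisienne," *Commentarii Mathematici Helvetici*, 39, 111–164.

Cameron, P. J., R. Solomon, and A. Turull (1989): "Chains of Subgroups in Symmetric Groups," *Journal of Algebra*, 127, 340–352.

Collins, M. J. (2008): "Bounds for Finite Primitive Complex Linear Groups," *Journal of Algebra*, 319, 759–776.

Garey, M. R., and D. S. Johnson (1979): *Computers and Intractability*, Freeman.

Glauberman, G. (1971): "Isomorphic Subgroups of Finite p-Groups. I," *Canadian Journal of Mathematics*, 23.

Hao, Y., and H. Kasahara (2024): "Conditional Choice Probability Estimation of Dynamic Discrete Choice Models with 2-period Finite Dependence," arXiv:2405.12467.

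Hochschild, G. (1965): *The Structure of Lie Groups*, Holden-Day.

Hotz, V. J., and R. A. Miller (1993): "Conditional Choice Probabilities and the Estimation of Dynamic Models," *Review of Economic Studies*, 60, 497–529.

Jakubczyk, B., and E. D. Sontag (1990): "Controllability of Nonlinear Discrete-Time Systems: A Lie-Algebraic Approach," *SIAM Journal on Control and Optimization*, 28, 1–33.

Kailath, T. (1980): *Linear Systems*, Prentice-Hall.

Kleidman, P., and M. Liebeck (1990): *The Subgroup Structure of the Finite Classical Groups*, Cambridge University Press.

Landazuri, V., and G. M. Seitz (1974): "On the Minimal Degrees of Projective Representations of the Finite Chevalley Groups," *Journal of Algebra*, 32, 418–443.

Liu, H., and Z. Lin (2026): "Identifying the Discount Factor in Dynamic Discrete Choice with Backward Autoregressions," arXiv:2611.35350.

Müller, P. (2026): "A Note about Jordan's Bound on the Size of Finite Linear Groups," arXiv:2603.15813.

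Nosan, K., A. Pouly, S. Schmitz, M. Shirmohammadi, and J. Worrell (2021): "On the Computation of the Zariski Closure of Finitely Generated Groups of Matrices," arXiv:2106.01853.

Rust, J. (1987): "Optimal Replacement of GMC Bus Engines: An Empirical Model of Harold Zurcher," *Econometrica*, 55, 999–1033.

Weisfeiler, B. (2012): "On the Size and Structure of Finite Linear Groups," arXiv:1203.1960.
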